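\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE \bf Robotic Valve Turning: Sliding Friction Reveals the Axis Through Any Passive Grasp That Holds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existing guarantees for aligning a gripper with a valve by touch rely on a model of the grasp. We prove that no model is needed if the grasp is passive, stores bounded energy and momentum, and slips by a bounded amount. The valve is assumed to turn without end against a nonzero running friction that does not depend on its angle. It must either keep sliding or have a breakaway torque below its running friction. Given exact wrench measurements, coarse bounds on the plant, and a guess of the axis within $38^\circ$, one probing controller reduces the misalignment as $O(\sqrt{\log t/t})$ for all such grasps. Torques alone suffice for a centered gripper, and the position of the axis is also recovered if the grasp resists offsets. We also prove limits for deterministic controllers. At bounded steering speed, the exponent $1/2$ cannot be improved. Alignment through all such grasps is impossible without friction, and it is impossible under slow steering if the breakaway torque exceeds the running friction.
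\end{abstract}

\section{INTRODUCTION}

A robot that turns a valve should spin its wrist about the valve's axis. It knows that axis only roughly, and it feels the valve only through its grasp. Finger pads deform, creep and slip, and soft grippers have dynamics of their own. The grasp is thus both the source of the haptic signal and the part of the system that is hardest to model.

Golani et al.~\cite{golani} modeled the grasp by two linear springs and related the resulting torque ellipses to the misalignment. Kumar et al.~\cite{source} built on this model to propose the law $\dot z_G=-\beta\,\tau_G\times z_G$ for the gripper axis. They analyzed it for a valve without friction or inertia, and named state-dependent admittances and soft continuum robots as the next steps. Karayiannidis et al.~\cite{kara} proved convergence of hinge estimates for doors and drawers under assumptions on the type of grasp. Subramani et al.~\cite{subramani} fitted constraints from a fixed catalog to pose and wrench data, after subtracting friction. Among recent methods, Engelbracht et al.~\cite{forcetwin} assume a rigid grasp, and Bhattacharyya and Simaan~\cite{simaan} assume a purely elastic reaction. Henshaw~\cite{henshaw} identifies tool kinematics from wrench data, but only in those directions that the motion excites.

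These works leave open whether the axis can be felt through a grasp about which essentially nothing is known. Passivity is known to give \emph{stability} against all passive environments~\cite{colgate}. We show that, together with valve friction, it also gives \emph{alignment}. To our knowledge, this is the first alignment guarantee that assumes no kinematic or constitutive law for the grasp and no excitation condition.

The reason is simple in steady sliding. Let the valve have axis $z_V$ and running friction $L>0$, and let the gripper spin about $z$. The mean torque $\bar\tau$ that the robot applies obeys
\begin{equation}
\bar\tau\cdot z_V=L,\qquad \bar\tau\cdot z\ge L, \label{eq:idea}
\end{equation}
by balance of momentum and of energy. Suppose two axes $u_1\ne u_2$ both explain the data with load $L$. Spin about a direction $z$ on their great circle, slightly \emph{beyond} $u_1$. A linear function that equals $L$ at $u_1$ and $u_2$ is smaller than $L$ at $z$. So the grasp must either produce energy or rule out one of the two axes. We make this argument work with transients, sticking, an unknown load and an unknown axis position.

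Several ingredients are classical. Virtual work is a standard tool for identifying constraints~\cite{lefebvre,subramani}, and \eqref{eq:idea} with equality gives the familiar secondary couple of a constant-velocity coupling. Discarding the models that contradict the data is the principle of unfalsified control~\cite{safonov}. Our preference for the candidate of smaller load resembles cost-biased estimation~\cite{kumarbecker}, and cutting at centroids is due to Levin and Newman~\cite{levin,newman}.

Section~\ref{sec:method} gives the model and the controller. Section~\ref{sec:conv} proves convergence. Section~\ref{sec:limits} shows that friction and probing are needed, and that the exponent and the friction threshold are sharp.

We use the following notation. Twists $\xi=(u,v)$ and wrenches $w=(\tau,f)$ are referred to a fixed origin, and $\ip{w}{\xi}=\tau\cdot u+f\cdot v$. Unit rotation about the line through $p$ with direction $z$ has twist $(z,p\times z)$. Norms are Euclidean, a bar denotes a time average, and
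\[
\mathcal C(n,\rho)=\{u\in\mathbb R^3:\ |u|=1,\ |u-n|\le\rho\}.
\]

\section{Methodology}\label{sec:method}

\subsection{Valve Interaction Model}

We choose units so that the gripper spins at rate $1$, the valve axis meets the unit ball, and a known lower bound on the running friction equals $1$. The valve has unknown unit twist $\xi_V=(z_V,v_V)$, with $|v_V|\le1$. Its angular speed is $\sigma(t)$ and its friction torque is $F(t)$. The robot imposes the twist $V(t)$ on the gripper and measures the wrench $w(t)$ that it applies. Gravity is neglected. The gripper axis $z(t)$ starts through the origin along a unit vector $n_0$, and we know $\rho_0\le2/3$ such that $z_V\in\mathcal C(n_0,\rho_0)$.

A \emph{probe} is an interval during which the gripper spins about a fixed line, of unit twist $\eta$ and direction $z$. It yields along that line with an admittance $\beta>0$:
\begin{equation}
V=\eta-\beta\,(f\cdot z)\,(0,z). \label{eq:probe}
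\end{equation}
We assume that the motion exists for all $t\ge0$ and satisfies the following, for known $E>0$, $M>1$ and $\kappa\in(0,1/2]$.

\smallskip\noindent\textbf{(A1) Momentum.} On every time interval,
\[
\Big|\int\big(\ip{w}{\xi_V}-F\big)\,dt\Big|\le E.
\]
\noindent\textbf{(A2) Passivity.} On every time interval,
\[
\int\big(\ip{w}{V}-F\sigma\big)\,dt\ge-E.
\]
\noindent\textbf{(A3) The grasp holds.} We have $|w|\le M$. On every probe, the slip $|\int(\sigma-1)\,dt|$ and the axial travel $\beta|\int f\cdot z\,dt|$ are at most $E$.

\smallskip\noindent\textbf{(A4) Friction.} There are unknown constants $L\in[1,M]$ and $b\in[0,M]$ such that, during probes,
\[
r=F-L-b(\sigma-1),\qquad q=b(\sigma-1)^2+\sigma r
\]
satisfy
\begin{equation}
r\le(1-\kappa)q,\qquad -\kappa r\le(1-\kappa)q. \label{eq:fric}
\end{equation}

Assumptions (A1) and (A2) are the balance laws of the valve and grasp together, when their momentum and energy stay bounded. They allow valve inertia and any passive grasp, whether it is asymmetric, hysteretic, slipping or infinite-dimensional. The springs of~\cite{source} are one example.

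To interpret (A4), consider the standard friction law
\begin{equation}
\begin{cases}F=L_c\operatorname{sgn}\sigma+b\sigma,&\sigma\ne0,\\ |F|\le L_s,&\sigma=0,\end{cases} \label{eq:standard}
\end{equation}
with breakaway torque $L_s\ge L_c\ge0$ and running friction $L=L_c+b$. Appendix~\ref{app:fric} verifies \eqref{eq:fric} in each of two cases:
\begin{itemize}
\item the valve keeps sliding forward during probes, in which case $L_s$ is arbitrary and $b=0$ is allowed;
\item $L_s<L$, in which case the valve may stick and reverse in any manner.
\end{itemize}

In the \emph{centered case}, the origin is known to lie on the valve axis and the gripper only rotates about the origin. Then $v_V=0$, we omit the yielding term in \eqref{eq:probe}, and forces play no role.

\subsection{Mean Wrench of a Probe}

Let $\bar w=(\bar\tau,\bar f)$ be the mean wrench of a probe, and let $c=\ip{\bar w}{\eta}$ be its mean driving torque. A \emph{candidate} is a pair $(\xi,\ell)$ consisting of a twist and a load. Put
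\[
X=c-\ell,\qquad G=c-\ip{\bar w}{\xi}.
\]
The candidate \emph{passes with tolerance $\delta$} if
\begin{equation}
\kappa X-G\le\delta,\qquad \kappa G-X\le\delta. \label{eq:test}
\end{equation}
Both conditions are affine in $(\xi,\ell)$.

\begin{lemma}\label{lem:mean}
Let $B=(3M+2+1/\beta)E$. After a probe of duration $T$, the true pair $(\xi_V,L)$ passes with tolerance $B/T$, and $c\ge1-B/T$. Outside the centered case, also $|\bar f\cdot z|\le B/T$.
\end{lemma}

\begin{proof}
For the true pair, $X-G=\ip{\bar w}{\xi_V}-L$. Hence (A1) and (A3) give
\begin{equation}
|X-G-\bar r|\le(1+M)E/T. \label{eq:mom}
\end{equation}
The definitions of $r$ and $q$ give
\[
F\sigma=L+(L+b)(\sigma-1)+q,
\]
and \eqref{eq:probe} gives $\ip{w}{V}\le\ip{w}{\eta}$. So (A2) and (A3) imply
\begin{equation}
X\ge\bar q-(1+2M)E/T. \label{eq:en}
\end{equation}
Combining \eqref{eq:mom} and \eqref{eq:en},
\begin{align*}
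\kappa X-G&=(X-G)-(1-\kappa)X\\&\le\bar r-(1-\kappa)\bar q+B/T,\\
\kappa G-X&=-\kappa(X-G)-(1-\kappa)X\\&\le-\kappa\bar r-(1-\kappa)\bar q+B/T.
\end{align*}
Both are at most $B/T$ by \eqref{eq:fric}. Adding $\kappa$ times the first inequality of \eqref{eq:fric} to the second gives $q\ge0$. Thus \eqref{eq:en} yields $c\ge L-B/T$. The last claim is the travel bound in (A3).
\end{proof}

\subsection{Haptic Probing Control Law}\label{sec:law}

The controller works in stages. A stage starts from $(n,\rho)$ with $z_V\in\mathcal C(n,\rho)$, initially $(n_0,\rho_0)$. It uses
\begin{equation}
a=\frac{\kappa\rho}{8},\quad \delta=\frac{a^2}{2},\quad T=\frac{4B}{\delta},\quad \theta=\frac{\delta}{8M}. \label{eq:par}
\end{equation}
Let $P$ be a convex body in the unit ball that contains $v_V$, for instance the ball itself. In the centered case take $P=\{0\}$. Volumes and centroids below are in dimension $7$, or $4$ in the centered case.

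\begin{enumerate}
\item Choose a maximal $a$-separated set $n_1,\dots,n_J$ in $\mathcal C(n,\rho)$, so that $J=O(\kappa^{-2})$. Give the label $n_j$ to the \emph{cell}
\[
K_j=\operatorname{conv}\mathcal C(n_j,a)\times P\times[1,M].
\]
A cell is \emph{live} while it retains at least the fraction $\theta^7$ of its initial volume.

\item If there are two live cells whose labels are more than $3\rho/8$ apart, take their centroids $(\xi_1,\ell_1)$ and $(\xi_2,\ell_2)$, numbered so that $\ell_1\le\ell_2$. Decompose
\begin{equation}
\xi_1-\kappa^2\xi_2=N\eta+h\,(0,z), \label{eq:law}
\end{equation}
where $N>0$, $|z|=1$, and $\eta=(z,v)$ with $v\perp z$. Probe with twist $\eta$ for time $T$.

\item Intersect every cell with the two half-spaces \eqref{eq:test}, and return to step 2.

\item When step 2 finds no pair, start the next stage from $(n_j,\rho/2)$, where $n_j$ is the label of any live cell.
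\end{enumerate}

Equation \eqref{eq:law} places the probe slightly beyond the candidate of smaller load, on the side away from its rival.

\subsection{Robotic Arm Control}

Between successive probes $\eta$ and $\eta'$, the arm keeps spinning and moves the gripper axis through the axes of the twists $(1-s)\eta+s\eta'$, $0\le s\le1$. The direction $z$ then follows a geodesic. Each transfer takes a fixed time $t_0$, which may be large, so steering can be as slow as desired. No data from transfers are used.

\section{Convergence Analysis}\label{sec:conv}

We use the following result of Gr\"unbaum.

\begin{theorem}[\cite{grunbaum}]\label{th:gr}
A closed half-space that contains the centroid of a convex body contains at least the fraction $1/\mathrm e$ of its volume.
\end{theorem}

Our main result is the following.

\begin{theorem}\label{th:main}
Assume (A1)--(A4) and $z_V\in\mathcal C(n_0,\rho_0)$ with $\rho_0\le2/3$. Under the controller of Section~\ref{sec:law},
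\begin{equation}
|z(t)-z_V|\le C\sqrt{\frac{\log t}{t}}\qquad\text{for all }t\ge2, \label{eq:rate}
\end{equation}
where $C$ depends only on $E,M,\kappa,\beta,t_0$. For $0<\epsilon\le1/2$, the error stays below $\epsilon$ after
\[
O\Big(\kappa^{-2}\log\frac1\epsilon\,\log\frac{M}{\kappa\epsilon}\Big)
\]
probes. In the centered case, only torques are measured.
\end{theorem}

The bound concerns the actual gripper axis, including its probing motions. The next lemma replaces an excitation hypothesis: every probe is informative, whatever the grasp does.

\begin{lemma}\label{lem:duel}
The probe \eqref{eq:law} is well defined and has $|z-n|\le2\rho$. At least one of the two centroids fails the test \eqref{eq:test}.
\end{lemma}

\begin{proof}
Write $\xi_i=(u_i,v_i)$. A point $u\in\operatorname{conv}\mathcal C(n_j,a)$ has $|u-n_j|\le a$ and $u\cdot n_j\ge1-a^2/2$. Hence
\[
1-a^2\le|u_i|^2\le1,\qquad |u_1-u_2|\ge\tfrac38\rho-2a\ge\tfrac14\rho.
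\]
Expanding $N^2=|u_1-\kappa^2u_2|^2$ and using $\kappa\rho/4=2a$,
\begin{align*}
N^2&=(1-\kappa^2)\big(|u_1|^2-\kappa^2|u_2|^2\big)+\kappa^2|u_1-u_2|^2\\
&\ge(1-\kappa^2)^2+3a^2.
\end{align*}
Since $N+1-\kappa^2\le2$, we obtain
\begin{equation}
N-(1-\kappa^2)\ge3a^2/2=3\delta. \label{eq:gap}
\end{equation}
So $(u_1-\kappa^2u_2)/(1-\kappa^2)$ lies outside the unit ball, and $z$ is its projection onto the ball. This projection is nonexpansive and fixes $n$, which gives
\[
|z-n|\le\frac{1+\kappa^2}{1-\kappa^2}(\rho+a)\le2\rho.
\]

Suppose both centroids pass, with values $X_i$ and $G_i$. The ordering $\ell_1\le\ell_2$ means $X_2\le X_1$. Therefore
\[
\kappa^2G_2\le\kappa X_2+\kappa\delta\le\kappa X_1+\kappa\delta\le G_1+(1+\kappa)\delta.
\]
Pairing \eqref{eq:law} with $\bar w$ gives
\begin{equation}
\big(N-(1-\kappa^2)\big)c=\kappa^2G_2-G_1-h\,\bar f\cdot z. \label{eq:key}
\end{equation}
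Here $|h|\le5/4$, and $h=0$ in the centered case. Apply Lemma~\ref{lem:mean}, using only $B/T\le\delta/2$. The right side of \eqref{eq:key} is at most $\frac32\delta+\frac58\delta=\frac{17}{8}\delta$. By \eqref{eq:gap}, the left side is at least $3\delta(1-\delta/2)>\frac52\delta$. This is a contradiction.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{th:main}.} Consider a stage with $z_V\in\mathcal C(n,\rho)$.

\smallskip\noindent(i) \emph{The true cell stays live.} Some initial cell $K_j$ has $|n_j-z_V|\le a$ and so contains $y^*=(\xi_V,L)$. By Lemma~\ref{lem:mean}, $y^*$ passes every test with tolerance $\delta/2$. Two points of $K_j$ differ by at most $3$ in $\xi$ and $M$ in $\ell$. Each left side in \eqref{eq:test} therefore varies by at most $4M$ on $K_j$. It follows that every point of
\[
y^*+\theta\,(K_j-y^*)\subset K_j
\]
passes every test with tolerance $\delta/2+4M\theta=\delta$. This set has at least the fraction $\theta^7$ of the initial volume.

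\smallskip\noindent(ii) \emph{The stage ends.} By Lemma~\ref{lem:duel}, each probe cuts off the centroid of a live cell. By Theorem~\ref{th:gr}, that cell keeps at most the fraction $1-1/\mathrm e<2/3$ of its volume. This can happen at most $1+7\log(1/\theta)/\log(3/2)$ times to one cell. So the number of probes in the stage is
\begin{equation}
O\big(\kappa^{-2}\log(M/(\kappa\rho))\big). \label{eq:count}
\end{equation}

\noindent(iii) \emph{The uncertainty halves.} At the end of the stage, every live label is within $3\rho/8$ of the label of the true cell. It is thus within $3\rho/8+a<\rho/2$ of $z_V$, as the next stage requires. The new center $n'$ satisfies $\mathcal C(n',\rho)\subset\mathcal C(n,2\rho)$. The latter cap is geodesically convex because $2\rho<\sqrt2$. By Lemma~\ref{lem:duel}, from the first probe of the stage onward, the gripper direction stays in that cap. Hence $|z-z_V|\le3\rho$.

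\smallskip\noindent(iv) \emph{The rate.} Count each transfer with the probe before it. By \eqref{eq:par}, \eqref{eq:count} and a geometric sum, the stage of radius $\rho$ ends by time $C'\rho^{-2}\log(2/\rho)$. If $t\ge2$ lies in that stage, then either $\rho\le t^{-1/2}$ or $\rho^2\le C'\log(2\sqrt t)/t$. With (iii), this proves \eqref{eq:rate}. Summing \eqref{eq:count} over $O(\log(1/\epsilon))$ stages gives the number of probes. \hfill$\blacksquare$

\medskip
Theorem~\ref{th:main} finds the direction of the axis without knowing its position. The position cannot always be felt, since a grasp mounted on free slides transmits no force at any offset. It can be felt under the following condition.

\smallskip\noindent\textbf{(A5) The grasp resists offsets.} There are known $k_1,k_2>0$ and an unknown point $o$ on the valve axis, with $|o|\le1$, such that every probe satisfies
\[
\bar f\cdot d\ge k_1|d|^2-k_2\big(|z-z_V|^2+1/T\big).
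\]
Here $T$ is the probe's duration and $d$ is the vector from $o$ to the nearest point of the probe line.

\smallskip
For the two springs of stiffness $k$ in~\cite{source}, $f=2k(p_G-o)$, where $p_G$ and $o$ are the gripper and valve centers. Thus $\bar f\cdot d=2k|d|^2$, and (A5) holds.

\begin{corollary}\label{cor:pos}
Assume also (A5), and begin each stage with the centering step of Appendix~\ref{app:pos}. Then both $|z(t)-z_V|$ and the distance from $o$ to the gripper axis are $O(\sqrt{\log t/t})$.
\end{corollary}

The proof of Theorem~\ref{th:main} also covers imperfect data. Suppose the measured $\bar w$ still has norm at most $M$, but each conclusion of Lemma~\ref{lem:mean} holds only up to an extra error $\nu$, caused for example by sensor bias. The proof used only a total error of $\delta/2$, so every stage with $\delta\ge4\nu$ remains valid. Stopping at the first stage with $\delta<4\nu$ leaves $|n-z_V|\le23\sqrt\nu/\kappa$.

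\section{Limits of Haptic Alignment}\label{sec:limits}

The obstructions already occur in the centered case, with $f=0$ and no inertia. A \emph{steering law of speed $U\le1/2$} is any deterministic causal rule that chooses $z(t)$ from the torque history, subject to $|\dot z|\le U$ and $z\cdot n_0\ge0$. The gripper's angular velocity is $\Omega=z+z\times\dot z$, and closed loops are assumed well posed. For any $U>0$, our controller is such a law when $t_0$ is large enough. Let $\varphi(t)$ be the angle between $z(t)$ and $z_V$.

\begin{theorem}\label{th:limits}
\emph{(a) Friction is needed.} If $F\equiv0$, there is a grasp satisfying (A1)--(A3) whose torque vanishes for every valve axis.

\emph{(b) Probing is needed.} For each $\varphi_0\in(0,\pi/2)$, there is a time-invariant plant satisfying (A1)--(A4), for suitable $M$, on which spinning at misalignment $\varphi_0$ produces a constant torque parallel to $z$. Every law that holds $z$ fixed while $\tau\times z=0$ stalls there. This includes $\dot z=-\beta\,\tau\times z$ with any state-dependent admittance.

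\emph{(c) The exponent $1/2$ is optimal.} Fix $E$, $\kappa$, $\rho_0>0$ and $M\ge10$. If a steering law guarantees $\varphi(t)\le\psi(t)$ on all plants satisfying (A1)--(A4) with $z_V\in\mathcal C(n_0,\rho_0)$, then $\int_0^\infty\psi^2dt=\infty$.

\emph{(d) The threshold $L_s=L$ is sharp.} Let the friction be \eqref{eq:standard} with $L_s>L>0$. There are $U>0$ and two plants satisfying (A1)--(A3), for suitable $M$, that have distinct axes in $\mathcal C(n_0,\rho_0)$ and return identical torques under every steering law of speed $U$.
\end{theorem}

The constructions start from the ideal constant-velocity joint. For an axis $u$, define $x\perp u$ by
\begin{equation}
u+x=\frac{u+z}{1+u\cdot z}. \label{eq:x}
\end{equation}
Then $(u+x)\cdot z=1$, and $|x|$ is the tangent of half the angle between $u$ and $z$. The joint with axis $z_V=u$ is
\begin{equation}
\sigma=(u+x)\cdot\Omega=1+\gamma,\qquad \tau=F\,(u+x). \label{eq:cv}
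\end{equation}
The part of $u+x$ normal to $z$ has length $|x|$, so $|\gamma|\le|\dot z||x|$. Since $\tau\cdot u=F$ and $\tau\cdot\Omega=F\sigma$, all the integrals in (A1)--(A3) vanish.

\smallskip\noindent\emph{Proof of (a).} Set $F=0$ in \eqref{eq:cv}.

\smallskip\noindent\emph{Proof of (b).} Take Coulomb friction $L$, keep the speed $\sigma$ of \eqref{eq:cv}, and add a viscous damper across the joint:
\[
\tau=\mu(z_V+z)+D(\Omega-\sigma z_V),\qquad D=\frac{L}{2\cos\varphi_0}.
\]
The multiplier $\mu$ is determined by $\tau\cdot z_V=F$. Because $(z_V+z)\cdot(\Omega-\sigma z_V)=0$,
\[
\tau\cdot\Omega-F\sigma=D|\Omega-\sigma z_V|^2\ge0.
\]
If $\dot z=0$, then $\sigma=1$, so (A3) and (A4) hold. At $\varphi=\varphi_0$ the equation for $\mu$ reads
\[
\mu(1+\cos\varphi_0)-D(1-\cos\varphi_0)=L.
\]
Its solution is $\mu=D$, which gives $\tau=2Dz$.

\smallskip\noindent\emph{Proof of (c).} See Appendix~\ref{app:lower}.

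\smallskip\noindent\emph{Proof of (d).} Choose $F_s\in(L,L_s)$, and then $s\in(0,1)$ so close to $1$ that $F_m=L_c+b/s<F_s$. Put
\[
F^*=sF_m+(1-s)F_s>F_m,\qquad A=F^*/(1-s).
\]
The two axes are $u_\pm=n_0\cos\epsilon\pm n^\perp\sin\epsilon$, where $n^\perp$ is a unit vector normal to $n_0$. Define $x$ by \eqref{eq:x} with $u=n_0$, so that $|x|\le1$. Both plants repeat a cycle of length $t_c\le1$:
\[
\begin{array}{lll}
\sigma=1/s,&\tau=F_mn_0/\cos\epsilon,&\text{for time }st_c,\\
\sigma=0,&\tau=F_sn_0+Ax,&\text{for time }(1-s)t_c.
\end{array}
\]
In the first phase, $\tau\cdot u_\pm=F_m$ is the friction at speed $1/s$. In the second, $|\tau\cdot u_\pm|\le F_s+A\sin\epsilon\le L_s$ for small $\epsilon$. So both valves obey \eqref{eq:standard} and (A1) with $F=\tau\cdot u_\pm$. The slip is $O(t_c)$.

Friction absorbs $F_mt_c$ per cycle. Since $x\cdot z=1-n_0\cdot z$ and $n_0\cdot z\ge0$, the robot supplies at least $F^*t_c$ per cycle if $z$ is constant. In general, $\Omega$ stays within $2U$ of the value of $z$ at the start of the cycle. The supply is then at least $(F^*-O(U))t_c$, which exceeds $F_mt_c$ for small $U$. Incomplete cycles contribute $O(t_c)$, so (A2) and (A3) hold for small $t_c$. The two plants have the same torque by construction. \hfill$\blacksquare$

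\section{CONCLUSIONS}

Under (A1)--(A4), the direction of a valve's axis can be found and tracked without any model of the grasp. Friction, which is usually neglected or subtracted, supplies the information: a passive grasp cannot keep driving a loaded valve while concealing its axis. For the standard friction law with sticking allowed, and under slow steering, this is possible for all grasps that hold when $L_s<L$ and impossible when $L_s>L$. The case of equality is not settled here.

These are worst-case results, and we report no experiments. The constants are conservative, and the guarantee requires many revolutions, as Theorem~\ref{th:limits}(c) shows any guarantee of this generality must at high accuracy. It remains open whether the logarithm in \eqref{eq:rate} can be removed, and which grasps permit exact alignment when travel is limited or friction depends on the valve angle.

\appendix

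\subsection{The Standard Friction Law}\label{app:fric}

Take \eqref{eq:standard} with $L=L_c+b$.
\begin{itemize}
\item If $\sigma>0$, then $r=0$ and $q\ge0$, so \eqref{eq:fric} holds with $\kappa=1/2$ and with any smaller $\kappa$.
\item If $\sigma=0$, then $q=b$ and $-L_s-L_c\le r\le L_s-L_c$.
\item If $\sigma<0$, then $r=-2L_c$ and $q\ge b$.
\end{itemize}
When $L_s<L$, we have $b>0$, and \eqref{eq:fric} holds in all three cases with
\[
\kappa=\min\Big\{\frac12,\ \frac{L-L_s}{b},\ \frac{b}{L+L_s}\Big\}.
\]

\subsection{Centering Step and Proof of Corollary~\ref{cor:pos}}\label{app:pos}

Constants here may also depend on $k_1,k_2,\rho_0$. At the start of a stage $(n,\rho)$, let $o'$ be the projection of $o$ onto the plane through the origin normal to $n$. Suppose we know a disc $\mathcal D$ in that plane that has radius $O(\rho)$ and contains $o'$. At the first stage, this is the unit disc.

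Probe for time $\rho^{-2}$ in direction $n$ through a point $p_i\in\mathcal D$. By (A5), the inequality
\begin{equation}
\bar f_i\cdot(p_i-y)\ge k_1|p_i-y|^2-2k_2\rho^2 \label{eq:center}
\end{equation}
holds at $y=o'$. Starting from $\mathcal D$, take $p_i$ to be the centroid of the current set, and cut that set by $\bar f_i\cdot(p_i-y)\ge0$.

If $\bar f_i=0$, stop with $\hat o=p_i$. Otherwise continue until the set has less than the fraction $\theta_1^2$ of the area of $\mathcal D$, where
\[
\theta_1=\min\{1,\ k_2\rho^2/(M\operatorname{diam}\mathcal D)\}.
\]
By Theorem~\ref{th:gr}, this takes $O(\log(2/\rho))$ probes. Then let $\hat o$ be any point of $\mathcal D$ that satisfies all the inequalities \eqref{eq:center}. Such a point exists because $o'$ is one.

We claim that $|\hat o-o'|\le C_1\rho$, where $C_1^2=12k_2/k_1$. If $\bar f_i=0$, this follows directly from \eqref{eq:center}. Otherwise, suppose it fails, and let $y_0=(\hat o+o')/2$. Averaging \eqref{eq:center} at $\hat o$ and $o'$ gives, for every $i$,
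\[
\bar f_i\cdot(p_i-y_0)\ge\tfrac14k_1|\hat o-o'|^2-2k_2\rho^2\ge k_2\rho^2.
\]
Then $y_0+\theta_1(\mathcal D-y_0)$ survives every cut, which contradicts the stopping rule.

Since $v_V=o\times z_V$ and $o\times n=o'\times n$, the claim gives
\[
|v_V-\hat o\times n|\le(1+C_1)\rho.
\]
Run the stage with $P$ equal to the part of the unit ball within $2(1+C_1)\rho$ of $\hat o\times n$. Every candidate twist is now within $O(\rho)$ of $\xi_V$, so it moves the point $o$ at speed $O(\rho)$. The same holds for the twist \eqref{eq:law}. As $N\ge3/4$, its axis passes within $O(\rho)$ of $o$. The centering probes also pass within $O(\rho)$ of $o$. So do the transfers, because the angular parts of their twists have norm at least $1/9$ (the minimum of $z\cdot n_0$ on $\mathcal C(n_0,4/3)$).

The next center $n'$ is within $\rho$ of $n$. The projections of $o$ and $\hat o$ normal to $n'$ therefore differ by at most $(1+C_1)\rho$, which provides the next disc. The added time per stage is $O(\rho^{-2}\log(2/\rho))$, so step (iv) in the proof of Theorem~\ref{th:main} applies to both errors. \hfill$\blacksquare$

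\subsection{Proof of Theorem~\ref{th:limits}(c)}\label{app:lower}

Suppose $\int\psi^2dt<\infty$. Let $\lambda\in(0,1)$ be small, and choose $t_1$ with $\int_{t_1}^\infty\psi^2dt<\lambda$. We construct two plants. All implied constants below are absolute.

Define $x$ and $\gamma$ by \eqref{eq:x} and \eqref{eq:cv} with $u=n_0$. Then $|x|\le1$ and $|\gamma|\le|x|/2$. Let $t_2\le\infty$ be the first time at which $\int_{t_1}^{t}|x|^2dt=\lambda$. After $t_2$, each plant is the joint \eqref{eq:cv} about its own axis. Before $t_2$, both return the torque
\[
\tau=(2+\gamma)n_0+g,\qquad g=(2+\gamma)x-2y,
\]
where $y=0$ up to time $t_1$ and afterwards
\begin{equation}
\dot y=g/2=(1+\gamma/2)x-y. \label{eq:filter}
\end{equation}
Thus $y\perp n_0$, $|y|\le5/4$ and $|\tau|<10$. By Young's convolution inequality, both $\sup|y|^2$ and $\int|y|^2dt$ are $O(\lambda)$ on $[0,t_2)$.

\smallskip\noindent\emph{Plant 0} has axis $n_0$, forward friction law $F=1+\sigma$, and speed $\sigma_0=1+\gamma>0$. Its friction is $F_0=2+\gamma=\tau\cdot n_0$, so (A1), (A3) and (A4) hold. Moreover,
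\[
\tau\cdot\Omega-F_0\sigma_0=-2\,y\cdot\Omega.
\]
Inverting \eqref{eq:x} gives $z=((1-|x|^2)n_0+2x)/(1+|x|^2)$ and $|\dot x|\le|\dot z|$. Hence $\Omega=n_0+2n_0\times\dot x+O(|x|)$. By \eqref{eq:filter}, $\dot y\cdot(n_0\times x)=-y\cdot(n_0\times x)$. Therefore
\[
y\cdot\Omega=\frac{d}{dt}\big[2\,y\cdot(n_0\times x)\big]+O(|x||y|).
\]
The integral of this expression over any subinterval of $[0,t_2)$ is $O(\sqrt\lambda)$. Fix $\lambda$ so that (A2) holds with $E/2$ in place of $E$. This also fixes $t_1$.

\smallskip\noindent\emph{Plant 1} has axis $u_+=n_0\cos\epsilon+n^\perp\sin\epsilon$, forward friction law $F=(1+\sigma)\cos\epsilon$, and speed
\[
\sigma_1=\sigma_0+\chi,\qquad \chi=(g\cdot n^\perp)\tan\epsilon.
\]
For small $\epsilon$ we have $\sigma_1>0$, and the friction is $F_1=\tau\cdot u_+$. So (A1) and (A4) hold. After $t_1$, $g=2\dot y$ is the derivative of a bounded function, and $\int_{t_1}^{t_2}(|x|^2+|y|^2)\,dt=O(1)$. Consequently, on every subinterval of $[0,t_2)$,
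\[
\Big|\int\chi\,dt\Big|+\int\big(|\gamma\chi|+\chi^2\big)\,dt=O\big(\epsilon(1+t_1)\big).
\]
This bounds the slip. We also have $F_0\sigma_0>0$ and
\[
F_1\sigma_1=\big(F_0\sigma_0+3\chi+2\gamma\chi+\chi^2\big)\cos\epsilon.
\]
It follows that $\int F_1\sigma_1\,dt\le\int F_0\sigma_0\,dt+O(\epsilon(1+t_1))$. For small $\epsilon>0$, plant 1 therefore satisfies (A2) and (A3), and $u_+\in\mathcal C(n_0,\rho_0)$.

\smallskip
Both plants satisfy (A1)--(A4) under every steering law. Apply the given law to plant 0. Since $|x|=\tan(\varphi/2)\le\psi$, we have $t_2=\infty$. The same motion and torque then solve the closed loop with plant 1. The gripper axis is thus within the angle $\psi(t)$ of both $n_0$ and $u_+$ for all $t$. This forces $\psi\ge\epsilon/2$, contradicting $\int\psi^2dt<\infty$. \hfill$\blacksquare$

\end{document}
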